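# A Sharp Sampling Threshold for the Dual-based Inexact Proximal Bundle Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual-based inexact proximal bundle algorithm of Fadavi and Gangammanavar solves only some scenario subproblems of a two-stage stochastic quadratic program in each iteration. It bounds the others using a shared pool of stored dual solutions. Its convergence theorem asks only that every scenario be solved infinitely often. We show that this is not enough and determine what is. Assume finitely many scenarios, a compact feasible region and bounded dual solutions. Suppose that, for all large $k$, every scenario is solved within $g(k)$ iterations of iteration $k$, where $g$ is nondecreasing. Then an optimal accumulation point is guaranteed if and only if $\sum_k g(k)^{-2}=\infty$. Necessity holds on an instance with two first-stage variables and eight scenarios, whose objective has the identity as its Hessian. For fixed dimension, data bounds and sufficiently small tolerance, we also show that cycling through $N$ equiprobable scenarios takes $\Theta(N^2)$ subproblem solves in the worst case. The exact algorithm needs only $O(N)$. Both lower bounds use a scenario-dependent technology matrix.

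## 1 Introduction

We consider the two-stage stochastic quadratic programming (2-SQP) problem

$$f^*:=\min_{x\in\mathcal X}\ f(x):=\tfrac12x^\top Px+c^\top x+\sum_{\omega\in\Omega}p(\omega)h(x,\omega),\tag{1a}$$

where $\mathcal X\subset\mathbb R^{n_1}$ is a polytope, $p(\omega)$ is the probability of scenario $\omega$, and

$$h(x,\omega):=\min\big\{\tfrac12y^\top Qy+d^\top y\ :\ Dy=\xi(\omega)-C(\omega)x,\ \ \underline y(\omega)\le y\le\bar y(\omega)\big\}.\tag{1b}$$

All scenarios have the same dual feasible region, so a dual solution computed for one scenario gives a lower bound for every other. This observation underlies stochastic decomposition [6], inexact bundle methods for linear recourse [9], and dual solution pools in Benders decomposition [8].

Fadavi and Gangammanavar [4] apply it to (1). In iteration $k$, their algorithms solve (1b) only for $\omega$ in a subset $\Omega^k$. They treat the other scenarios with stored dual solutions (the *dual-based* variant) or stored active sets (the *partition-based* variant). Their Theorem 3.3 asserts that the incumbent solutions have an optimal accumulation point. Their Remark 3.1 requires only that each scenario belong to infinitely many $\Omega^k$, and offers cyclic and random selection as examples. Since the savings come from skipping subproblems, we ask how much skipping the method can tolerate.

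Related questions arise for incremental and asynchronous bundle methods [1, 3, 5, 7]. Those works obtain convergence by bounding the delays, inserting coordination steps, or controlling the oracle error. The algorithms of [4] have no such safeguard.

For dual relaxation and successive projection, Tseng and Bertsekas [12] and Tseng [11] allow *quasi-cyclic* orders, in which cycles may lengthen as long as the reciprocals of their lengths have a divergent sum. Our condition is the counterpart of theirs. Their methods improve a fixed objective or distance at every step. Here the model can rise at the current point, so a different argument is needed. Our comparison of cyclic and random selection is in the spirit of the separation of Sun and Ye [10] for coordinate descent.

### 1.1 Contributions

Let $g$ be a nondecreasing function from the positive integers to themselves. A schedule $(\Omega^k)$ *has gap $g$ at $k$* if every scenario is solved in at least one of the iterations
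$$W_k:=\{k,\dots,k+g(k)-1\}.$$
We make three contributions under assumptions (A1)–(A4) below.

First, we show that an $\epsilon$-optimal incumbent appears once $\sum_k g(k)^{-2}$ exceeds a constant independent of the schedule (Theorem 3.2). This holds for the dual-based variant with bounded dual solutions, and for the partition-based variant when its active-set calls are well defined.

Secondly, we prove a matching lower bound for the dual-based variant (Theorem 4.2). Gaps of order $\sqrt{k\log k}$ therefore always yield an optimal accumulation point, while gaps of order $\sqrt k\log k$ can keep all iterates away from the solution. In particular, Theorem 3.3 of [4] does not hold under Remark 3.1 alone. The failure is driven by the sharing of dual solutions among scenarios.

Thirdly, we show that the dual-based variant with cyclic selection can need order $N^2$ solves on $N$ equiprobable scenarios with bounded data (Theorem 4.4). This order is tight at fixed tolerance and dimension. On the same instances, the exact algorithm needs $O(N)$ solves, as does random selection in expectation.

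Both lower bounds let $C$ depend on $\omega$, as the model of [4] allows.

### 1.2 Organization

Section 2 recalls the algorithms and collects properties of their iterates. Section 3 proves the upper bounds, and Section 4 constructs the worst-case instances. Section 5 concludes. Proofs not given in the text are in Appendix A.

## 2 Properties of the Iterates

A dual feasible solution $\pi=(y,\lambda,\nu,\mu)$ of (1b) defines an affine minorant of $h(\cdot,\omega)$:
$$\ell(\pi;x,\omega):=-\tfrac12y^\top Qy+(\xi(\omega)-C(\omega)x)^\top\lambda+\underline y(\omega)^\top\nu-\bar y(\omega)^\top\mu .$$
Fix $\sigma,\gamma\in(0,1)$, a point $w^0\in\mathcal X$ and a lower bound $L$ on $h$. Put $f^0(x)=\frac12x^\top Px+c^\top x+L$. Iteration $k\ge1$ of the algorithms in [4] has four steps.

1. Compute the candidate $x^k=\arg\min_{x\in\mathcal X}\{f^{k-1}(x)+\frac\sigma2\|x-w^{k-1}\|^2\}$.
2. For $\omega\in\Omega^k$, solve (1b) at $x^k$ to obtain an optimal dual solution $\pi^k(\omega)$. For every other $\omega$, let $\pi^k(\omega)$ maximize $\ell(\pi;x^k,\omega)$ over the available dual solutions.
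3. Set $\ell^k(x)=\sum_\omega p(\omega)\ell(\pi^k(\omega);x,\omega)$ and $f^k(x)=\max\{f^{k-1}(x),\frac12x^\top Px+c^\top x+\ell^k(x)\}$.
4. Set the incumbent $w^k=x^k$ (a *serious step*) if
$$f^k(x^k)-f^k(w^{k-1})\le\gamma\big(f^{k-1}(x^k)-f^{k-1}(w^{k-1})\big).\tag{2}$$
Otherwise set $w^k=w^{k-1}$ (a *null step*).

We have corrected a missing square and a sign in displays (12) and (16) of [4]. We assume $\Omega^1\neq\emptyset$ and ignore stopping rules.

In the dual-based variant, the available dual solutions are all those computed so far, for any scenario. The partition-based variant stores the optimal partitions of the second-stage variables into those at a lower bound, those at an upper bound, and the inactive ones. From each stored partition it runs a primal-dual active set (PDAS) method until it finds a dual feasible solution. A PDAS step activates some violated bounds, releases some bounds with negative multipliers, and solves the reduced KKT system of the new partition.

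We make the following assumptions.

**(A1)** $\mathcal X$ is a nonempty polytope and $\Omega$ is finite.

**(A2)** $P\succeq0$, $Q\succ0$, and $D$ has full row rank.

**(A3)** Problem (1b) is feasible for all $x\in\mathcal X$ and $\omega\in\Omega$.

**(A4)** In the dual-based variant, the computed dual solutions lie in a fixed bounded set. In the partition-based variant, every PDAS call terminates, and every partition stored or visited has a nonsingular reduced KKT matrix.

Assumptions (A1)–(A3) are those of [4], and (A4) makes explicit what is used there implicitly. In the partition-based case the dual solutions are values of finitely many affine maps on $\mathcal X$, so they too are bounded.

Each $h(\cdot,\omega)$ is convex and piecewise linear-quadratic, hence Lipschitz on $\mathcal X$. Let $\Lambda$ be a common Lipschitz constant on $\mathcal X$ for $f$, $f^k$, $h(\cdot,\omega)$ and $\ell(\pi;\cdot,\omega)$, over all dual solutions that can occur. Let $B>0$ bound both $\max_{\mathcal X}f-\min_{\mathcal X}f^0$ and the errors
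$$e^k(\omega):=h(x^k,\omega)-\ell(\pi^k(\omega);x^k,\omega)\ge0.$$
We call $n_1,\Lambda,B,\sigma,\gamma$ and the diameter $d_{\mathcal X}$ of $\mathcal X$ the *basic parameters*. They do not include $|\Omega|$.

We use the relations $f^{k-1}\le f^k\le f$ throughout, together with the standard proximal inequality
$$f^{k-1}(x^k)+\tfrac\sigma2\|x^k-w^{k-1}\|^2+\tfrac\sigma2\|z-x^k\|^2\le f^{k-1}(z)+\tfrac\sigma2\|z-w^{k-1}\|^2\qquad(z\in\mathcal X).\tag{3}$$
Call iteration $k$ *$r$-short* if $\|x^k-w^{k-1}\|\le r$. The next three lemmas hold for every schedule.

**Lemma 2.1.** *For every $\eta>0$ there is $r>0$, independent of the run, with the following property. If $j\le k$, $\omega\in\Omega^j$ and $\|x^j-x^k\|\le r$, then $e^k(\omega)\le\eta$. In the dual-based variant one can take $r=\eta/(2\Lambda)$.*

**Lemma 2.2.** *For every $r>0$, at most $M_1(r)$ iterations fail to be $r$-short, where $M_1(r)$ depends only on $r$ and the basic parameters.*

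**Lemma 2.3.** *If iterations $k$ and $k+1$ are $r$-short, then*
$$f(w^k)-f^*\le\sum_\omega p(\omega)e^k(\omega)+(3\Lambda+\sigma d_{\mathcal X})r.$$

## 3 Convergence under Growing Gaps

By Section 2, the incumbent is nearly optimal if the steps are short and all scenarios have been solved near it. It remains to bound how often the incumbent can move away before this happens.

Say that the incumbent *moves by $r$* in an interval $J$ of iterations if $\|w^k-w^{\min J-1}\|>r$ for some $k\in J$. The next proof applies (3) with a later iterate as comparison point, a device used in the study of self-contracted proximal sequences [2]. It shows that leaving a region quickly and later returning forces the model to rise.

**Lemma 3.1.** *Let $J_1,\dots,J_E$ be consecutive intervals of nondecreasing length, in each of which the incumbent moves by $r$. Then $\sum_{m=1}^E1/|J_m|\le M_2(r)$, where $M_2(r)$ depends only on $r$ and the basic parameters.*

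*Proof.* For a serious step $k$, put $v_k=f^{k-1}(w^k)$. If $k<j$ are serious, then $f^{k-1}(w^j)\le v_j$, so (3) with $z=w^j$ gives
$$\tfrac\sigma2\big(\|w^k-w^j\|^2-\|w^{k-1}-w^j\|^2\big)\le v_j-v_k.\tag{4}$$
Each $J_m$ contains a serious step. Let $t_m$ be one that minimizes $v_k$, and write $\bar v_m=v_{t_m}$ and $z_m=w^{t_m}$. Partition $\mathcal X$ into $M$ cells of diameter at most $r/4$. Put $m$ and $m'$ in the same *class* if they have the same parity and $z_m,z_{m'}$ lie in the same cell. There are at most $2M$ classes.

Let $m<m'$ be in the same class, so that $m'\ge m+2$. The incumbent moves by $r$ in $J_{m+1}$. Hence some $l$ with $t_m\le l\le\max J_{m+1}$ satisfies $\|w^l-z_{m'}\|>r/2$. Sum (4) over the serious steps $k\in(t_m,l]$, with $j=t_{m'}$. The left side telescopes to more than $c_0:=\frac\sigma2(\frac{r^2}4-\frac{r^2}{16})$. There are at most $2|J_{m+1}|$ terms, so
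$$\bar v_{m'}\ \ge\ \min\{\bar v_m,\bar v_{m+1}\}+\frac{c_0}{2|J_{m+1}|}.\tag{5}$$

Call $m<E$ *rising* if $\bar v_m\le\bar v_{m+1}$. By (5), $\bar v$ increases by at least $c_0/(2|J_{m+1}|)$ from a rising index $m$ to the next rising index in its class. All values $\bar v_m$ lie in an interval of length $B$. The last rising index in each class contributes at most one to the following sum, so
$$\sum_{m\text{ rising}}\frac1{|J_{m+1}|}\le2M\Big(\frac{2B}{c_0}+1\Big).$$

Now let $2M<u\le E$. Two of the indices $u-2M,\dots,u$ share a class, so by (5) $\bar v$ is not decreasing on this range. Thus some $m\in[u-2M,u-1]$ is rising, and $|J_{m+1}|\le|J_u|$. Each $m$ serves at most $2M$ values of $u$. The claim follows with $M_2(r)=2M+4M^2(2B/c_0+1)$. □

**Theorem 3.2.** *Assume (A1)–(A4), and consider either variant. For every $\epsilon>0$ there is $\Gamma<\infty$, independent of $g$, $w^0$ and the schedule, with the following property. If the schedule has gap $g$ at $k$ and $f(w^k)>f^*+\epsilon$ for all $K_0\le k\le K$, then*
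$$\sum_{k=K_0}^Kg(k)^{-2}\le\Gamma.$$
*In the dual-based variant, $\Gamma$ depends only on $\epsilon$ and the basic parameters.*

*Proof.* Choose $r$ so that $(3\Lambda+\sigma d_{\mathcal X})r\le\epsilon/2$ and Lemma 2.1 holds with $\eta=\epsilon/2$ and radius $4r$. Cover $[K_0,K]$ by consecutive windows $J_1=W_{K_0}$ and $J_{m+1}=W_{\max J_m+1}$. Their lengths are nondecreasing, and $\sum_{k\in J_m}g(k)^{-2}\le1/|J_m|\le1$.

Call a window *clean* if it lies in $[K_0,K]$ and all its iterations, as well as the next one, are $r$-short. By Lemma 2.2, at most $2M_1(r)+1$ windows are not clean, and the clean ones form at most $2M_1(r)+1$ consecutive runs.

Suppose the incumbent does not move by $r$ in a clean window ending at $k$. Then the candidates of this window are within $4r$ of one another, and every scenario is solved at one of them. Lemmas 2.1 and 2.3 give $f(w^k)\le f^*+\epsilon$, a contradiction. So Lemma 3.1 applies to each run, and we can take $\Gamma=(2M_1(r)+1)(M_2(r)+1)$. □

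For constant gaps $g\equiv\tau$, an $\epsilon$-optimal incumbent thus appears within $\Gamma\tau^2+1$ iterations. For comparison, we record a simple bound for random selection.

**Proposition 3.3.** *Assume (A1)–(A4), and consider the dual-based variant. Suppose that for $k\ge2$ each scenario belongs to $\Omega^k$ with conditional probability at least $1/\tau$, given the past. Then the expected number of iterations with $f(w^k)>f^*+\epsilon$ is at most $\Gamma'\tau$, where $\Gamma'$ depends only on $\epsilon$ and the basic parameters.*

## 4 Lower Bounds for the Dual-based Algorithm

### 4.1 Instances with Shared Dual Solutions

All our instances have $\mathcal X=[-4,4]\times[0,2]$, $P=0$, $c=0$ and $L=0$. For a parameter $\theta>0$, the second stage is
$$h(x,\omega)=\min\big\{\tfrac\theta2\|y\|^2:\ y=\rho(x,\omega),\ y\in[-50,50]^2\big\}.$$
Each scenario belongs to a *group* $i\in\{0,1,2,3\}$, with indices read modulo 4. There are two kinds of scenario:

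- a *regular* scenario $(i,s)$, where $|s|\le1$, has $\rho=(1-sx_1-x_2,\ 10i)$;
- a *constant* scenario $\langle i,a\rangle$, where $2\le a\le4$, has $\rho=(1-a,\ 10i)$.

We require that the regular scenarios of each group have the same positive total probability, and that
$$\theta\sum_{\omega\text{ regular in group }i}p(\omega)s(\omega)=(-1)^i\,\frac\sigma8.\tag{6}$$

The bounds on $y$ are never active, dual solutions are unique, and (A1)–(A4) hold. The dual solution computed for a right-hand side $\rho'$ has, at another right-hand side $\rho$, the value
$$\theta\big(\rho^\top\rho'-\tfrac12\|\rho'\|^2\big)=\tfrac\theta2\big(\|\rho\|^2-\|\rho-\rho'\|^2\big).\tag{7}$$
So each scenario uses the nearest stored right-hand side. We say that group $i$ *holds amplitude* $a$ if $(1-a,10i)$ is stored.

**Lemma 4.1.** *Suppose that, after the solves of iteration $k$, every group holds an amplitude, all held amplitudes lie in $[2,4]$, and the right-hand side of every constant scenario is stored. Let $a_i$ be the least amplitude of group $i$. Define the drift $\kappa$ and the segment $S$ by*
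$$\kappa=-\tfrac18(a_0-a_1+a_2-a_3),$$
$$S=\big\{(u,0)\in\mathcal X:\ |u|<\tfrac12(a+a')\text{ for all held amplitudes }a\ne a'\big\}.$$
*If $x^k\in S$, then $f^k=\ell^k$ on $S$, $\partial\ell^k/\partial x_1=-\sigma\kappa$, and $\partial\ell^k/\partial x_2>0$. If $w^k$ and $w^k+(\kappa,0)$ also lie in $S$, then $x^{k+1}=w^k+(\kappa,0)$.*

*Proof.* At $(u,0)\in S$, the right-hand side of $(i,s)$ is within distance 8 of all stored points of group $i$. It is at distance at least 10 from all other stored points. By the definition of $S$, its unique nearest stored point is $(1-a_i,10i)$.

Thus every scenario has the same best stored dual solution throughout $S$, and $\ell^k$ dominates all earlier minorants there. It also dominates $L=0$. Indeed, by (7) a regular scenario of group $i$ has value at least $\frac\theta2(100i^2-64)$, which is positive on average over $i$, and constant scenarios have nonnegative values. Hence $f^k=\ell^k$ on $S$.

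The minorant of scenario $(i,s)$ has gradient $\theta(a_i-1)(s,1)$, so (6) gives the stated derivatives. Consequently, $w^k+(\kappa,0)$ minimizes $\ell^k+\frac\sigma2\|\cdot-w^k\|^2$ over $\mathcal X$. Since $f^k\ge\ell^k$ with equality at this point, it is the next candidate. □

Suppose a step is taken with drift $\kappa\ne0$, and the solves at its candidate change the drift to $\kappa'$. If Lemma 4.1 applies before and after these solves, with both ends of the step in $S$, then (2) reads
$$\text{the step is serious}\iff\kappa'/\kappa\ge\gamma.\tag{8}$$

The mechanism behind both lower bounds is now visible. A scenario solved at one end of $S$ lowers the amplitude of its whole group, including members whose slopes point the other way. This can reverse the drift. The iterates then shuttle along the edge $x_2=0$, and each regular scenario is solved only where its dual solution pushes them against that edge.

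### 4.2 The Sharp Threshold

Take $\theta=1$ and the eight regular scenarios $(i,s)$ with $s=\pm1$, with probabilities
$$p(i,s)=\frac{2+(-1)^is\sigma}{16}.\tag{9}$$
Then (6) holds, and
$$f(x)=175+\tfrac12x_1^2+\tfrac12(x_2-1)^2.$$
The unique solution $(0,1)$ is the center of $\mathcal X$.

**Theorem 4.2.** *Run the dual-based variant on instance (9) from $w^0=(3,1-\gamma)$. Let $K$ be a positive integer or $\infty$, and suppose that*
$$\sum_{k=1}^Kg(k)^{-2}<\Big(\frac{1-\gamma}{1000}\Big)^2.$$
*Then there is a schedule with gap $g$ at every $k\ge1$ such that $f(w^k)\ge f^*+\frac12$ and $f(x^k)\ge f^*+\frac12$ for all iterations $k\le K$.*

After the first iteration, the schedule solves subproblems only at *turns*. At turn $t=0,1,\dots$, the candidate is $((-1)^tR_t,0)$, where $R_0>R_1>\cdots\ge2$. The schedule solves the three scenarios
$$(i,(-1)^t),\qquad i\not\equiv t\pmod4.\tag{10}$$
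The omitted group keeps the amplitude $R_{t-1}$, so the iterates cross to the other side at speed $(R_{t-1}-R_t)/8$. A crossing in $T$ iterations therefore uses up amplitude of order $1/T$. Any four consecutive turns solve all eight scenarios.

**Corollary 4.3.** *Fix $\sigma,\gamma\in(0,1)$ and a nondecreasing $g$. The following are equivalent for the dual-based variant.*

*(a) The incumbents have an optimal accumulation point whenever (A1)–(A4) hold and the schedule has gap $g$ at all sufficiently large $k$.*

*(b) $\sum_{k\ge1}g(k)^{-2}=\infty$.*

*Proof.* Under (b), Theorem 3.2 with arbitrarily large $K_0$ gives $\liminf f(w^k)=f^*$. Then (a) follows by compactness.

If (b) fails, then $g(k)\to\infty$, and $\sum_k\max\{g(k),G\}^{-2}\to0$ as $G\to\infty$. Apply Theorem 4.2 with $K=\infty$ to $\max\{g,G\}$ for a large integer $G$. This function agrees with $g$ for large $k$, so (a) fails. □

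*Remark 4.1.* The proof of Lemma 3.1 in [4] chooses an iteration that both lies in a given convergent subsequence and solves a given scenario. Such an iteration need not exist. In our example the candidates at even turns converge, and no scenario $(i,-1)$ is solved at any of them.

*Remark 4.2.* Empty sets $\Omega^k$ can be avoided. Set $\theta=2$, halve the probabilities (9), and add a scenario with $\rho\equiv(0,40)$ and probability $\frac12$ that is solved in every iteration. No other scenario selects its dual solution. So $f$ and all minorants shift by the same constant, and the iterates do not change.

### 4.3 Cyclic Selection

For $g\equiv\tau$, Theorem 4.2 shows that the bound $O(\tau^2)$ is attained by some schedule. We now show that it is attained by the cyclic schedule suggested in [4], which solves only scenario $\omega_m$ in each iteration $k\equiv m\pmod N$.

**Theorem 4.4.** *Fix $\sigma,\gamma\in(0,1)$ and $N\ge1300$. There are an instance of the form in Section 4.1, with $\theta\le2$ and $N$ equiprobable scenarios (repetitions allowed), and a point $w^0$ such that the dual-based variant with cyclic selection satisfies*
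$$f(w^k)>f^*+\sigma/4\qquad\text{for all }k\le N^2/2000.$$

The basic parameters of these instances are bounded independently of $N$. Fix $\epsilon\in(0,\sigma/4]$. Theorems 3.2 and 4.4 and Proposition 3.3 give the following costs of reaching an $\epsilon$-optimal incumbent on them.

| Selection rule | Iterations | Subproblems solved |
|---|---|---|
| All scenarios (exact algorithm) | $O(1)$ | $O(N)$ |
| One uniformly random scenario | $O(N)$ expected | $O(N)$ expected |
| One scenario, in cyclic order | $\Theta(N^2)$ | $\Theta(N^2)$ |

## 5 Conclusions

Under (A1)–(A4), the sum $\sum_k g(k)^{-2}$ governs the worst-case progress of the dual-based algorithm. Its divergence is exactly the condition on nondecreasing gaps that guarantees an optimal accumulation point. Cyclic selection meets this condition, yet it can solve order $N$ times as many subproblems as the exact algorithm. This supports the use of random selection, as in the experiments of [4].

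We have not determined the threshold when $C$ is deterministic, or for the partition-based variant. In those settings we prove only sufficiency. The constants in our upper bounds come from covering arguments and are exponential in $n_1$. Finally, Theorem 4.4 uses a specific starting point, and we make no claim about its stability under perturbation.

## A Omitted Proofs

*Proof of Lemma 2.1.* In the dual-based variant, $\pi^j(\omega)$ is available in iteration $k$ and is exact at $x^j$. Hence $e^k(\omega)\le2\Lambda\|x^k-x^j\|$.

Suppose the claim fails in the partition-based variant. Then there are pairs of candidates $u_n',u_n$, possibly from different runs for different $n$, with $\|u_n-u_n'\|\to0$, such that some scenario is solved at $u_n'$ and later has error greater than $\eta$ at $u_n$. After passing to a subsequence, both sequences converge to a point $\hat x$, and the following do not depend on $n$:

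- the scenario $\omega$;
- its optimal partition $\mathsf P_0$ at $u_n'$;
- the PDAS path $\mathsf P_0,\dots,\mathsf P_m$ at $u_n$, with loops erased.

Let $\pi_i(x)$ solve the reduced KKT system of $\mathsf P_i$. By (A4), it is unique and affine in $x$. Since $\pi_0(u_n')$ satisfies the full KKT conditions, so does $\hat\pi:=\pi_0(\hat x)$.

Suppose $\pi_i(\hat x)=\hat\pi$. Each index moved between $\mathsf P_i$ and $\mathsf P_{i+1}$ corresponds to a bound or sign condition that $\pi_i(u_n)$ violates for every $n$. The limit $\hat\pi$ satisfies this condition, and so satisfies it with equality. Thus $\hat\pi$ also solves the reduced system of $\mathsf P_{i+1}$, and $\pi_{i+1}(\hat x)=\hat\pi$.

By induction, $\pi_m(u_n)\to\hat\pi$, so the error of $\pi_m(u_n)$ tends to zero. The algorithm selects a solution at least as good, a contradiction. □

*Proof of Lemma 2.2.* Choose a positive integer $n\ge d_{\mathcal X}^2/r^2$. Then choose $\eta>0$ with $(n+1)\eta\le\sigma r^2/2$ and $\eta\le(1-\gamma)\sigma r^2$.

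Put $k_0=0$, and let $k_{i+1}$ be the first $k>k_i$ with $\max_{\mathcal X}(f^k-f^{k_i})>\eta$, or $\infty$ if there is none. Take an $\eta/(4\Lambda)$-net of $\mathcal X$ with $M$ points. From $k_i$ to a finite $k_{i+1}$, the sum of the model values on the net increases by at least $\eta/2$. So at most $1+2MB/\eta$ of the $k_i$ are finite.

Fix $i$ with $k_i$ finite and write $\varphi=f^{k_i}$. For $k_i<k<k_{i+1}$ we have $\varphi\le f^{k-1}\le f^k\le\varphi+\eta$. By (3) with $z=w^{k-1}$,
$$\delta^k:=f^{k-1}(w^{k-1})-f^{k-1}(x^k)\ge\sigma\|x^k-w^{k-1}\|^2.$$
At a null step, the failure of (2) gives $-\gamma\delta^k<\eta-\delta^k$. Hence $\delta^k<\sigma r^2$, and the step is $r$-short.

Let $u_0=w^{k_i}$, and let $u_1,u_2,\dots$ be the incumbents produced by the serious steps in this range. Put $b_j=\varphi(u_j)-\varphi(z)$, where $z$ minimizes $\varphi$ on $\mathcal X$. Applying (3) at $u_{j-1}$ and at $z$ gives
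$$b_j+\sigma\|u_j-u_{j-1}\|^2\le b_{j-1}+\eta,\qquad b_j\le\eta+\tfrac\sigma2\big(\|z-u_{j-1}\|^2-\|z-u_j\|^2\big).$$
By the second inequality, among any $n$ consecutive indices $j\ge1$ there is one with $b_j\le\eta+\sigma d_{\mathcal X}^2/(2n)$. By the first, $b_j\le n\eta+\sigma d_{\mathcal X}^2/(2n)$ for all $j\ge n$. Therefore $\sigma\|u_{j+1}-u_j\|^2\le b_j+\eta\le\sigma r^2$ for $j\ge n$.

So at most $n+1$ iterations in $(k_i,k_{i+1}]$ are not $r$-short. Take $M_1(r)=(n+1)(1+2MB/\eta)$. □

*Proof of Lemma 2.3.* Apply (3) in iteration $k+1$ with an optimal $z$. This gives $f^k(x^{k+1})\le f^*+\sigma d_{\mathcal X}r$. Since $\|w^k-x^k\|\le r$ and $\|x^k-x^{k+1}\|\le2r$,
$$f(w^k)\le f(x^k)+\Lambda r\le f^k(x^k)+\sum_\omega p(\omega)e^k(\omega)+\Lambda r\le f^k(x^{k+1})+\sum_\omega p(\omega)e^k(\omega)+3\Lambda r.$$
Combining the two bounds proves the claim. □

*Proof of Proposition 3.3.* Choose $r$ so that Lemma 2.1 holds with $\eta=\epsilon/3$ and $(3\Lambda+\sigma d_{\mathcal X})r\le\epsilon/3$. Partition $\mathcal X$ into $M$ cells of diameter at most $r$. A scenario is *covered* in a cell once it has been solved at a candidate in that cell. Let $U_k$ be the total probability of the scenarios not covered in the cell of $x^k$ before iteration $k$.

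The covered probability, summed over all cells, never exceeds $M$. Its conditional expected increase in iteration $k\ge2$ is at least $U_k/\tau$. Hence $\mathbb E\sum_{k\ge2}U_k\le M\tau$.

Moreover, $\sum_\omega p(\omega)e^k(\omega)\le\epsilon/3+BU_k$. If $f(w^k)>f^*+\epsilon$ and iterations $k$ and $k+1$ are $r$-short, Lemma 2.3 gives $U_k>\epsilon/(3B)$. The expected count is therefore at most $1+2M_1(r)+3BM\tau/\epsilon$. □

*Proof of Theorem 4.2.* It suffices to treat $K=\infty$. For finite $K$, replace $g(k)$ by $\max\{g(k),Gk\}$ for $k>K$, with an integer $G$ so large that the infinite sum satisfies the hypothesis. Follow the resulting schedule through iteration $K$, and solve all scenarios in every later iteration.

Write $\eta=1-\gamma$ and $H=(\sum_kg(k)^{-2})^{1/2}$, so that $1/g(1)\le H<\eta/1000$. Put $R_{-1}=3+\eta$, $R_0=3$ and $\Delta_t=R_{t-1}-R_t$. Let $k_t$ be the iteration of turn $t$, and let $T_t=k_{t+1}-k_t$.

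*Initialization.* Since $f^0=0$, we have $x^1=w^1=w^0$. Solve the four scenarios $(i,1)$, so that every group holds $R_{-1}$. Each scenario uses its own group's dual solution, and
$$f^1(x)=\ell^1(x)=175-(2+\eta)(1-x_2)-\tfrac12(2+\eta)^2 .$$
Thus $x^2=(3,0)$. Perform turn 0 at $k_0=2$. By Lemma 4.1, $f^2(x^2)=\ell^2(x^2)$. Also $\partial\ell^2/\partial x_2=\frac14\sum_i(a_i-1)\ge2$. Since $\gamma(2+\eta)=\gamma(3-\gamma)\le2$,
$$f^2(x^2)-f^2(w^1)\le-2\eta\le-\gamma(2+\eta)\eta=\gamma\big(f^1(x^2)-f^1(w^1)\big).$$
So $w^2=(3,0)$.

*Induction.* Put $G_u=g(k_u)$ for $u\ge0$ and $G_u=g(1)$ for $u<0$. Let $\zeta_u=192/G_{u-3}$. Suppose that turns $0,\dots,t$ have been performed according to (10), and that:

(i) $\zeta_u\le\Delta_u<\zeta_u+\Delta_{u-1}/8$ for $1\le u\le t$, and $\sum_{u=1}^t\Delta_u\le1$;

(ii) $31/\Delta_u\le T_u\le48/\Delta_u$ for $0\le u<t$;

(iii) $w^{k_t}=((-1)^tv,0)$ for some $v\in[R_t-\frac18,R_t]$.

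These statements hold for $t=0$. They imply $2\le R_t\le3$ and $\sum_{u=0}^t\Delta_u\le2$.

Monotonicity of $g$ gives $T_{u-1}/G_u^2\le\sum_{k_{u-1}<k\le k_u}g(k)^{-2}$. By the Cauchy–Schwarz inequality and (ii),
$$\sum_{u=1}^t\frac1{G_u}\le\Big(\sum_{u=1}^t\frac{T_{u-1}}{G_u^2}\Big)^{1/2}\Big(\sum_{u=1}^t\frac1{T_{u-1}}\Big)^{1/2}\le H\sqrt{2/31}\le\frac H3 .$$
Consequently,
$$\sum_{u=1}^{t+1}\zeta_u\le192\Big(\frac3{g(1)}+\frac H3\Big)\le640H<0.64.\tag{11}$$

After turn $t$, group $t$ has least amplitude $R_{t-1}$ and the other groups have least amplitude $R_t$. The drift is $(-1)^{t+1}\Delta_t/8$, and $S$ contains $[-R_t,R_t]\times\{0\}$. Solve nothing until the next turn. By Lemma 4.1 and (8), the iterates advance by this drift through serious steps as long as they remain in that segment.

Let $k_{t+1}$ be the first iteration after $k_t$ whose candidate satisfies
$$(-1)^{t+1}x_1>R_t-\zeta_{t+1}-\Delta_t/8,$$
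and let $R_{t+1}$ be the value of the left side there. The right side is positive by (11), and one step exceeds it by at most $\Delta_t/8$. So the iterates do remain in the segment, and $\zeta_{t+1}\le\Delta_{t+1}<\zeta_{t+1}+\Delta_t/8$. Summing these bounds gives $\sum_{u=1}^{t+1}\Delta_u\le0.64+2/8<1$, which proves (i).

The distance traveled is $T_t\Delta_t/8=v+R_{t+1}\in[31/8,6]$, which proves (ii). Now perform turn $t+1$. The new incumbent is either the candidate or the point one step before it, so (iii) holds in both cases.

*Gaps.* Put $k_{-1}=0$, so that $T_{-1}=2$. We have $T_u\le G_{u-3}/4$ for all $u\ge-1$. For $u\ge1$ this follows from (i) and (ii). For $u\le0$ it follows from $T_0\le48/\eta$ and $g(1)>1000/\eta$. If $k_t<k\le k_{t+1}$ with $t\ge-1$, then
$$k_{t+4}-k<T_t+T_{t+1}+T_{t+2}+T_{t+3}\le G_t\le g(k).$$
So $W_k$ contains four consecutive turns, and these solve every scenario.

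Finally, all iterates from iteration 2 onward have $x_2=0$, and the earlier ones have $x_1=3$. In both cases $f\ge f^*+\frac12$. □

*Proof of Theorem 4.4.* Let $n=\lfloor N/8\rfloor-1\ge161$, and let $q\in(0,1)$ solve $n(1-q)/8=q(1+q)$. Then $1-q\le16/n<0.1$. Define
$$R_t=3q^t,\qquad\Delta_t=R_{t-1}-R_t,\qquad\bar s=\big(1+(q^{-2}-1)/8\big)^{-1}\in(0,1).$$
We have $R_{-2}<4$, and
$$\frac{n\Delta_t}8=R_t+R_{t+1},\qquad R_t+\frac{\Delta_{t-1}+\Delta_t}8=\frac{R_t}{\bar s}<\frac{R_t+R_{t-1}}2.\tag{12}$$

*The instance.* Write $\chi=(-1)^t$. *Block* $t$ consists of the following $2n+1$ scenarios, in order:

1. the scenario $(t+2,\chi)$;
2. the scenario $(t+3,\bar s\chi)$;
3. $n-1$ further copies of $(t+2,\chi)$;
4. the scenario $(t+1,\chi)$;
5. $n-1$ constant scenarios.

Blocks depend only on $t$ modulo 4. Add $N-8n-4\ge0$ constant scenarios to part 3 of block 0, so that blocks $0,1,2,3$ form a cycle of length $N$. The last four scenarios of block 3 are
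$$\langle0,R_{-1}\rangle,\quad\langle1,R_{-1}\rangle,\quad\langle2,R_{-1}\rangle,\quad\langle3,R_{-2}\rangle.$$
All other constant scenarios are copies of $\langle0,R_{-1}\rangle$. Number the cycle so that it begins with the four displayed scenarios.

Group $i$ has $n+2$ regular scenarios, whose values of $s$ sum to $(-1)^i(n-1-\bar s)$. Thus (6) holds with
$$\theta=\frac{\sigma N}{8(n-1-\bar s)}\le2.$$
The values of $s$ sum to zero over all regular scenarios. Hence, up to an additive constant,
$$f(x)=\frac\theta{2N}\Big(x_1^2\sum_{\omega\text{ regular}}s(\omega)^2+4(n+2)(1-x_2)^2\Big).$$
Every point with $x_2=0$ therefore satisfies $f(x)-f^*\ge2\theta(n+2)/N>\sigma/4$.

*Initialization.* Take $w^0=(R_0-\Delta_{-1}/8,\,0)$. In iterations 1–3, the only stored amplitude is $R_{-1}$. The minorants $\ell^1,\ell^2,\ell^3$ are then independent of $x_1$ and increasing in $x_2$, so $x^1=\dots=x^4=w^0$. Lemma 4.1 applies in iteration 4 with drift $\Delta_{-1}/8$, and gives $x^5=(R_0,0)$.

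*Induction.* We claim that block $t$ begins in the following state. Group $t+3$ has least amplitude $R_{t-2}$, and the other groups have least amplitude $R_{t-1}$. The first candidate of the block is $(\chi R_t,0)$, reached with drift $\chi\Delta_{t-1}/8$.

This holds for $t=0$. Suppose it holds for $t$ and that $R_t\ge2$. All points below have $x_2=0$ and $|x_1|\le R_t/\bar s$. By (12) they lie in $S$, so Lemma 4.1 and (8) apply. The five parts of the block act as follows.

1. The first solve lowers $a_{t+2}$ to $R_t$. The drift becomes $\chi(\Delta_{t-1}+\Delta_t)/8$, so the step is serious. The next candidate is $(\chi R_t/\bar s,0)$.
2. The second solve lowers $a_{t+3}$ to $R_t$. The drift becomes zero, so the step is null. The incumbent remains $(\chi R_t,0)$.
3. The candidates equal the incumbent, and these solves store nothing new.
4. This solve, again at $(\chi R_t,0)$, lowers $a_{t+1}$ to $R_t$. The drift becomes $-\chi\Delta_t/8$.
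5. The constant scenarios store nothing new, and their $n-1$ steps are serious. By (12), the next candidate is $(-\chi R_{t+1},0)$.

This is the claimed state for block $t+1$.

Finally, $R_t\ge3(1-16t/n)\ge2$ for $0\le t\le n/48$. The incumbents therefore have $x_2=0$ for at least $(n/48)(2n+1)\ge n^2/24$ iterations. Since $n\ge N/9$, this is at least $N^2/2000$. □
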